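\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate]{itemsep=0mm,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\innervf}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Scal}{\mathrm{Scal}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Manifold PCA on Submanifolds:\\ A Codimension Trichotomy at Small Scales}
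\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the manifold PCA of Hartmann, Li and Mio learns, at small scales, from the uniform distribution on a closed submanifold of a Riemannian manifold. The answer depends on the codimension. In codimension at least three, the PC-scores converge to eigenfunctions of a Laplacian with a curvature potential. In codimension two, this operator cancels identically and is replaced by a fourth-order operator of Paneitz type. On a hypersurface, the scores oscillate at the scale of the kernel and concentrate on geodesics. Each geodesic carries a one-dimensional Schr\"odinger operator, which for a surface in $\real^3$ is $-d^2/d\ell^2-\kappa^2/3-\tau^2/2$ in terms of curvature and torsion. If closed geodesics have measure zero, we prove that the leading components select the geodesics of least ground-state energy and that the top principal variances are distributed according to the density of states of these operators. An averaged form of the result holds for every hypersurface. On tori of revolution, meridians, helical geodesics and the inner equator are each selected for a range of aspect ratios.

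\bigskip\noindent
{\em Keywords:} Principal component analysis, manifold learning, heat kernel, Paneitz operator, concentration on geodesics, density of states.

\medskip\noindent
{\em 2020 Mathematics Subject Classification:} 62R30, 62H25, 58J50, 58J40
\end{abstract}

\section{Introduction}\label{S:intro}

Spectral methods in manifold learning are usually justified by a small-scale limit. When data fill a submanifold $N$ of an ambient space and the bandwidth shrinks, the computed coordinates converge to eigenfunctions of a Laplace-type operator on $N$. This paper asks what the corresponding limit is for the Principal Component Analysis (PCA) on Riemannian manifolds introduced by Hartmann, Li and Mio \cite{HLM}. There turn out to be three different limits, and the codimension of $N$ decides which one occurs.

Let $M$ be a Riemannian manifold with heat kernel $k_t$. In \cite{HLM}, a point $y\in M$ is represented at scale $t>0$ by the vector field $v_y=\nabla k_t(\cdot,y)$, and a probability measure $\mu$ is assigned the covariance
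\begin{equation}\label{E:cov}
\Sigma_\mu=\int_M (v_y-\bar v)\otimes(v_y-\bar v)\,d\mu(y),\qquad \bar v=\int_M v_y\,d\mu(y),
\end{equation}
acting on $L^2$ vector fields. Its eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ are the principal variances. Its unit eigenfields $e_j$ give the scores $\operatorname{PC}_j(y)=\innervf{v_y-\bar v}{e_j}$. For the normalized volume of a closed $M$, it is shown in \cite[\S 8]{HLM} that the scores are Laplace eigenfunctions, ranked by the value of $\lambda e^{-2t\lambda}$ at their eigenvalue. We take $\mu$ to be the normalized volume of a closed submanifold $N\subset M$ of dimension $n$ and codimension $c\ge1$.

A flat model shows why $c$ should matter. Put $s=2t$. For $\real^n\subset\real^{n+c}$, the kernel $\innervf{v_y}{v_{y'}}=-\partial_sk_s(y,y')$ acts on functions on $\real^n$ as the Fourier multiplier $s^{-1}(4\pi s)^{-c/2}F(s|\xi|^2)$, where
\begin{equation}\label{E:F}
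F(r)\coloneqq\Big(\frac c2+r\Big)e^{-r},\qquad F'(r)=\Big(1-\frac c2-r\Big)e^{-r}.
\end{equation}
The term $c/2$ is the contribution of the normal components of the fields $v_y$. For $c\ge3$, the maximum of $F$ on $[0,\infty)$ is at $r=0$ and $F'(0)<0$. For $c=2$, the maximum is still at $0$, but $F'(0)=0$. For $c=1$, it moves to $r=1/2$, so that all directions at all points compete for the first principal component. In the last two cases, the flat model does not say what curvature does.

We prove that, for $c\ge3$, the scores converge at rate $O(t)$ to eigenfunctions of an explicit operator $-\Delta_N-q$, compressed to functions of mean zero. For $c=2$, one might expect the potential $q$ to dominate once the Laplacian has dropped out. In fact the two cancel together, in every ambient manifold, and the limit is an elliptic operator of order four (Theorem \ref{T:high}). In Euclidean space, it obeys the transformation law of the Paneitz operator under M\"obius maps.

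Our main result, Theorem \ref{T:hyper}, concerns hypersurfaces. To each unit-speed geodesic $\gamma$ of $N$ we attach the operator
\begin{equation}\label{E:intro}
-\frac{d^2}{d\ell^2}-\frac13\kappa^2-\frac12\tau^2-\frac16\sec_M(\dot\gamma,\mathbf n)
\qquad\text{on } L^2(\real),
\end{equation}
where $\kappa$ is the normal curvature, $\tau$ is the geodesic torsion and $\mathbf n$ is a unit normal. Let $E_*$ be the infimum, over all geodesics, of the bottom of its spectrum, and let $V_N$ be the volume of $N$. If closed geodesics have measure zero, then
\begin{equation}
\sigma_j^2=\frac{1-2tE_*+o(t)}{V_N\sqrt{4\pi e}\,(2t)^{3/2}}\qquad\text{whenever } j=o\big(t^{-(n-1)/2}\big),
\end{equation}
and the corresponding scores concentrate in phase space on geodesics that attain $E_*$. We also find the limiting distribution of all principal variances within relative distance $O(t)$ of the largest one. For example, the leading scores of a sufficiently thick torus in $\real^3$ concentrate on its inner equator. If one zero coordinate is appended to the data, they converge instead to smooth eigenfunctions of a fourth-order problem. If two are appended, the problem has order two.

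For Gaussian graph Laplacians and heat-kernel PCA, convergence to the Laplace spectrum has been studied by Belkin and Niyogi \cite{BN}, Coifman and Lafon \cite{CL}, and Wahl \cite{Wahl}, among others. Codimension plays no role there, since it only changes the Gaussian kernel by a constant factor. The first-order expansion of the restricted kernel on a fixed smooth function, with its curvature potential, goes back to Smolyanov, von Weizs\"acker and Wittich \cite{SWW}. Liou and Lu \cite{LL} give the Euclidean expansion to all orders. Our result for $c\ge3$ is close to this body of work. For $c\le2$ we need estimates that hold at all frequencies, and for $c=1$ the leading scores are asymptotically orthogonal to every fixed function. To our knowledge, neither of these two limits has appeared before. Our proof of M\"obius covariance adapts the residue argument for Riesz energies used by O'Hara \cite{OHara}. Conformally covariant operators on submanifolds are constructed by a different method in \cite{CGK}.

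Operators whose symbol is extremal along a submanifold have been studied in other regimes. These include the miniwells of Helffer and Sj\"ostrand \cite{HS} and degenerate kinetic energies at weak coupling in flat space \cite{HaS}. On Zoll manifolds, averages of a potential over geodesics govern eigenvalue clusters \cite{Weinstein} and constrain concentration \cite{MR}. In our problem, the variation of the amplitude along a geodesic has the same order as the potential. The full operator \eqref{E:intro} therefore takes the place of an average, and non-closed geodesics must be treated as well. Our lower bound combines the Riccati characterization of principal eigenvalues (cf.\ \cite{DV}) with an averaging step modeled on IMS localization \cite{CFKS}. The density of states is the usual one for ergodic operators \cite{PF}.

\paragraph{Organization.} Section \ref{S:prelim} fixes notation and states the standard results that we use. Section \ref{S:kernel} expands the covariance kernel on a submanifold, and Section \ref{S:high} treats codimension at least two. Section \ref{S:geod} studies the operators \eqref{E:intro}. The theorem on hypersurfaces is proved in Section \ref{S:hyper} and applied to spheres and tori in Section \ref{S:examples}. Section \ref{S:summary} contains a summary and discussion. A lemma on Gaussian kernels is proved in the Appendix.

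\section{Preliminaries}\label{S:prelim}

Throughout, $M$ is a connected, complete Riemannian manifold of bounded geometry and dimension $d=n+c$, with $n,c\ge1$. The submanifold $N\subset M$ is smooth, embedded, closed, connected and $n$-dimensional, and $\mu=vol_N/V_N$. We write $L=-\Delta_N$ and $s=2t$, and $\exp$ denotes the exponential map of $N$. Norms and inner products of functions are taken in $L^2(N,vol_N)$. The orthogonal projection onto the subspace $L_0^2$ of functions of mean zero is $\Pi$. Constants $C$ are independent of $s$, which is always small.

Let $\II$ be the second fundamental form of $N$ and $\{\mathbf n_a\}$ an orthonormal basis of a normal space. With the convention that $\mathrm{Rm}(u,v,v,u)$ is the sectional curvature of $M$ for orthonormal $u,v$, set
\[
\Ric^\perp(\xi,\xi)=\sum_a\mathrm{Rm}(\mathbf n_a,\xi,\xi,\mathbf n_a),\qquad
\Scal^\perp=\sum_{a,b}\mathrm{Rm}(\mathbf n_a,\mathbf n_b,\mathbf n_b,\mathbf n_a)
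\]
for $\xi\in TN$. Define a function $q$ and a symmetric tensor $\Theta$ on $N$ by
\begin{equation}\label{E:q}
\begin{split}
q&\coloneqq\tfrac12|\II|^2-\tfrac14|\tr\II|^2+\tfrac12\tr\Ric^\perp+\tfrac16\Scal^\perp,\\
\Theta(\xi,\xi)&\coloneqq|\II(\xi,\cdot)|^2+\tfrac13\Ric^\perp(\xi,\xi).
\end{split}
\end{equation}

We first write PCA as an eigenvalue problem on $N$. Let $T_s$ be the operator on $L^2(N)$ with kernel $(4\pi s)^{c/2}k_s(x,y)$, and put
\begin{equation}\label{E:A}
A_s\coloneqq\Big(\frac c2-s\partial_s\Big)T_s .
\end{equation}
Since $\innervf{v_x}{v_y}=-\partial_sk_s(x,y)$ by \cite[\S 6]{HLM}, the kernel of $A_s$ is $s(4\pi s)^{c/2}\innervf{v_x}{v_y}$. Thus $A_s$ is compact and positive semi-definite. It is positive definite on $L_0^2$. Indeed, if $f\in L^2_0$ and $\inner{A_sf}{f}=0$, then $e^{t\Delta_M}(f\,vol_N)$ is a constant with integral zero, and injectivity of the heat semigroup gives $f=0$. By the usual duality of kernel PCA \cite{SSM}, the eigenvalues of $\Pi A_s\Pi$ on $L^2_0$ and an orthonormal eigenbasis are
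\begin{equation}\label{E:alpha}
\alpha_j=V_N\,s(4\pi s)^{c/2}\sigma_j^2,\qquad u_j=\frac{\operatorname{PC}_j|_N}{\sigma_j\sqrt{V_N}}.
\end{equation}
We call $u_j$ the {\em normalized scores}. They determine the principal vector fields, since $e_j$ is a positive multiple of $\int u_j(y)v_y\,d\mu(y)$.

Next we recall the short-time expansion of the heat kernel; see \cite[Chapter 2]{BGV}, and \cite{CGT} for its localization to compact subsets of a complete manifold. On compact sets that miss the diagonal, $k_s$ and $\partial_sk_s$ are $O(s^\infty)$. Near the diagonal, locally uniformly,
\begin{equation}\label{E:heat}
k_s(x,y)\sim(4\pi s)^{-d/2}e^{-d_M(x,y)^2/4s}\sum_{i\ge0}s^iU^M_i(x,y).
\end{equation}
This means that the remainder and its $s$-derivative are smaller than any given power of $s$ once enough terms are kept. The $U_i^M$ are smooth and $U_1^M(x,x)=\Scal_M(x)/6$. Moreover, $U^M_0(x,y)=1+\Ric_M(v,v)/12+O(|v|^3)$, where $v$ is the normal coordinate of $y$ at $x$.

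The remaining facts are needed only for hypersurfaces. Identify $T^*N$ with $TN$. Let $SN$ be the unit tangent bundle, $G_\ell$ the geodesic flow and $X$ its generator. Let $dz$ be the Liouville measure, locally the product of $vol_N$ and the standard measure of $S^{n-1}$. We call $N$ {\em aperiodic} if the periodic points of $G_\ell$ have measure zero, which forces $n\ge2$. For $a\in C^\infty(SN)$, let $\Op(a)$ be a classical pseudodifferential operator of order zero with principal symbol $a$, chosen self-adjoint if $a$ is real. For a symbol $\beta(x,\xi)$ that is Schwartz in $\xi$, let $\Op_s(\beta)$ be its semiclassical quantization with parameter $\sqrt s$.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item (Symbol calculus and Egorov's theorem.) The following operators are compact:
\begin{gather*}
\Op(a)\Op(b)-\Op(ab),\qquad i[\sqrt L,\Op(a)]-\Op(Xa),\\
e^{i\ell\sqrt L}\Op(a)e^{-i\ell\sqrt L}-\Op(a\circ G_\ell).
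\end{gather*}
\item (Semiclassical calculus \cite{Zworski}.) For $\chi\in C_c^\infty(0,\infty)$,
\[
\limsup_{s\to0}\|(\Op_s(\beta)-\Op(a))\chi(sL)\|\le\sup_{x,\xi}\big|\big(\beta(x,\xi)-a(x,\xi/|\xi|)\big)\chi(|\xi|^2)\big|.
\]
\item (Defect measures \cite{Gerard}.) A weakly null sequence of unit vectors $u$ has a subsequence along which $\inner{\Op(a)u}{u}\to\int a\,d\nu$ for all $a$, where $\nu$ is a probability measure on $SN$. The projection of $\nu$ to $N$ is the weak limit of $|u|^2vol_N$.
\item (Weyl laws \cite{Hormander,DG,SV}; see also \cite[\S 2]{Zelditch}.) The operator $\sqrt L$ has $C_N\lambda^n+O(\lambda^{n-1})$ eigenvalues below $\lambda$, with $C_N>0$. If $N$ is aperiodic and $f\in C_c(\real)$, then
\begin{equation}\label{E:weyl}
\Big(\frac{2\pi}{\lambda}\Big)^{n-1}\Tr\big(f(\sqrt L-\lambda)\Op(a)\big)\longrightarrow\frac1{2\pi}\int_\real f\,dx\int_{SN}a\,dz\qquad(\lambda\to\infty).
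\end{equation}
For arbitrary $N$, \eqref{E:weyl} holds {\em in the mean}, that is, for the averages $\Lambda^{-1}\int_1^\Lambda(\cdot)\,d\lambda$ as $\Lambda\to\infty$. This follows by partial summation from the one-term local Weyl law $\lambda^{-n}\Tr(\one_{\sqrt L\le\lambda}\Op(a))\to n^{-1}(2\pi)^{-n}\int a\,dz$.
\end{enumerate}

\section{The Covariance Kernel on a Submanifold}\label{S:kernel}

We compare $A_s$ with the intrinsic operator $F(sL)$ suggested by the flat model. Fix a small $r_0>0$ and let $J(x,v)$ be the Jacobian of $\exp_x$ at $v$. Let $Z$ be a centered Gaussian vector in $T_xN$ with covariance $2I$.

\begin{definition}\label{D:gauss}
Operators $Y_s$ with continuous kernels form a {\em Gaussian family} if $Y_s(x,y)=O(s^\infty)$ uniformly for $d_N(x,y)\ge r_0$ and if, for all $m$ and $k$,
\[
(4\pi s)^{n/2}\,Y_s(x,\exp_x\sqrt s\,w)\,J(x,\sqrt s\,w)=e^{-|w|^2/4}\sum_{0\le i<m}s^{i/2}p_i(x,w)+O\big(s^{m/2}(1+|w|)^{-k}\big)
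\]
uniformly for $\sqrt s\,|w|<r_0$. Here $p_i$ is smooth in $x$ and is a polynomial in $w$ with the parity of $i$. The {\em symbol} of the family is
\[
\beta(x,\xi)=\mathbb E\big[p_0(x,Z)e^{i\inner{\xi}{Z}}\big]=e^{-|\xi|^2}\,\mathbb E\,p_0(x,Z+2i\xi).
\]
\end{definition}

The following properties are proved in the Appendix.

\begin{lemma}\label{L:gauss}
Let $Y_s$ be a Gaussian family with symbol $\beta$.
\begin{enumerate}
\item $\|Y_s\|\le C$ and $\|Y_s-\Op_s(\beta)\|\le C\sqrt s$.
\item There are differential operators $Y^{(j)}$ of order at most $2j$ such that $Y_sf\sim\sum_js^jY^{(j)}f$, uniformly on $N$ and for $f$ in bounded subsets of $C^\infty(N)$. The operator $Y^{(0)}$ is multiplication by $\beta(x,0)$. The second-order symbol of $Y^{(1)}$ is the quadratic Taylor term of $\beta$ at $\xi=0$.
\item If $\beta(\cdot,0)=0$, then $\|Y_sf\|\le Cs(\|f\|+\|Lf\|)$.
\end{enumerate}
\end{lemma}

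\begin{proposition}\label{P:expansion}
Let $\beta(x,\xi)=e^{-|\xi|^2}\big(q-\Theta(\xi,\xi)+\frac13|\II(\xi,\xi)|^2\big)$.
\begin{enumerate}
\item $A_s=F(sL)+sR_s$, where $R_s$ is a self-adjoint Gaussian family with symbol
\begin{equation}\label{E:rho}
\varrho(x,\xi)=\Big(\frac c2-1+|\xi|^2\Big)\beta(x,\xi)+e^{-|\xi|^2}\Big(\Theta(\xi,\xi)-\frac23|\II(\xi,\xi)|^2\Big).
\end{equation}
\item There are symmetric differential operators $P_j$ such that, for $f\in C^\infty(N)$,
\begin{equation}\label{E:series}
T_sf\sim\sum_{j\ge0}s^jP_jf,\qquad A_sf\sim\sum_{j\ge0}\Big(\frac c2-j\Big)s^jP_jf .
\end{equation}
Moreover, $P_0=I$, $P_1=\Delta_N+q$ and
\begin{equation}\label{E:paneitz}
\mathcal P\coloneqq2P_2=\Delta_N^2+2\operatorname{div}\big((qI+\Theta)\nabla\,\cdot\,\big)+q_2,
\end{equation}
where the smooth function $q_2$ is defined by $T_s1=1+sq+s^2q_2/2+O(s^3)$.
\end{enumerate}
\end{proposition}

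\begin{proof}
(i) In normal coordinates of $M$ at $x$, write a unit-speed geodesic of $N$ as $\ell\omega+\ell^2a/2+\ell^3b/6+O(\ell^4)$. Then $a=\II(\omega,\omega)\perp\omega$, and the unit-speed condition at order $\ell^2$ gives $\inner{\omega}{b}=-|a|^2$. Hence
\[
\eta(x,v)\coloneqq|v|^2-d_M(x,\exp_xv)^2=\tfrac1{12}|\II(v,v)|^2+O(|v|^5).
\]
We take $r_0$ so small that $0\le\eta\le|v|^2/2$ for $|v|\le r_0$. By \eqref{E:heat}, applied to both $M$ and $N$, the kernel of $T_s-e^{-sL}$ at $(x,\exp_xv)$ has the expansion
\begin{equation}\label{E:diff}
(4\pi s)^{-n/2}e^{-|v|^2/4s}\Big[e^{\eta/4s}\sum_is^iU_i^M-\sum_is^iU_i^N\Big].
\end{equation}
Assign to a monomial $s^mv^\alpha$, $m\in\mathbb Z$, the weight $2m+|\alpha|$, which has the parity of $|\alpha|$. Expand $e^{\eta/4s}$, $\eta$, the $U_i$ and $J$ by Taylor's formula. There are finitely many monomials of each weight, and the bound on $\eta$ leaves a factor $e^{-|v|^2/8s}$ in every Taylor remainder. The same applies after acting with $s\partial_s$ at fixed $v$, an operation that preserves weights. Therefore $T_s$ and $s\partial_sT_s$ are Gaussian families.

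The bracket in \eqref{E:diff} has no terms of weight $0$ or $1$. Its part of weight $2$ is $s\,p(x,v/\sqrt s)$, where
\[
p(x,w)=\tfrac1{48}|\II(w,w)|^2+\tfrac1{12}\mathsf D(w,w)+\tfrac16(\Scal_M-\Scal_N),\qquad \mathsf D=\Ric_M|_{TN}-\Ric_N .
\]
Thus $B_s\coloneqq(T_s-e^{-sL})/s$ is a Gaussian family with leading polynomial $p$. Put $w=Z+2i\xi$ and extend all forms complex-bilinearly. Then
\begin{align*}
\mathbb E|\II(w,w)|^2&=4|\tr\II|^2+8|\II|^2-32|\II(\xi,\cdot)|^2-16\inner{\tr\II}{\II(\xi,\xi)}+16|\II(\xi,\xi)|^2,\\
\mathbb E\,\mathsf D(w,w)&=2\tr\mathsf D-4\mathsf D(\xi,\xi).
\end{align*}
The Gauss equation gives
\begin{align*}
\mathsf D(\xi,\xi)&=\Ric^\perp(\xi,\xi)+|\II(\xi,\cdot)|^2-\inner{\tr\II}{\II(\xi,\xi)},\\
\Scal_M-\Scal_N&=\tr\mathsf D+\tr\Ric^\perp+\Scal^\perp .
\end{align*}
Substituting, we find that the symbol of $B_s$ is $\beta$.

Since $(c/2-s\partial_s)e^{-sL}=F(sL)$, we have $sR_s=(c/2-s\partial_s)(sB_s)$, so $R_s$ is a Gaussian family. The leading term of the kernel of $sB_s$ has Fourier transform $s\beta(x,\sqrt s\,\xi)$ in $v$. The symbol of $R_s$ is therefore $(c/2-1-\frac12\xi\cdot\partial_\xi)\beta$, which is \eqref{E:rho}.

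(ii) By Lemma \ref{L:gauss}(ii), both $T_sf$ and $s\partial_sT_sf$ have expansions in powers of $s$. Integrating the second against $ds/s$ from $s$ to $2s$ identifies its coefficients as $jP_jf$, and \eqref{E:series} follows. The $P_j$ are real and symmetric because $T_s$ is. From $T_s=e^{-sL}+sB_s$ we get $P_0=I$, $P_1=-L+q$ and $P_2=L^2/2+B^{(1)}$. The operator $B^{(1)}$ has order at most two and second-order symbol $-q|\xi|^2-\Theta(\xi,\xi)$. Being real and symmetric, it differs from $\operatorname{div}((qI+\Theta)\nabla\,\cdot\,)$ by a function. Applying $P_2$ to $1$ identifies this function as $q_2/2$.
\end{proof}

\section{PCA in Codimension at Least Two}\label{S:high}

By \eqref{E:series}, the first non-constant term of $A_s$ is a multiple of $P_1$, unless $c=2$. Accordingly, set
\begin{equation}\label{E:cases}
(m,\,b,\,P)\coloneqq
\begin{cases}
(1,\ c/2-1,\ -\Delta_N-q), & \text{if } c\ge3;\\
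(2,\ 1/2,\ \mathcal P), & \text{if } c=2,
\end{cases}
\end{equation}
and $H_s\coloneqq(c/2-A_s)/(bs^m)$. Then
\begin{equation}\label{E:consistent}
H_sf=Pf+O(s)\qquad\text{for each } f\in C^\infty(N).
\end{equation}
The next lemma prevents high frequencies from competing with smooth functions.

\begin{lemma}\label{L:coercive}
Let $c\ge2$ and $L_s=\min(L,1/s)$. Then $\inner{H_sf}{f}\ge C^{-1}\inner{L_s^mf}{f}-C\|f\|^2$ for all $f\in L^2(N)$.
\end{lemma}

\begin{proof}
By \eqref{E:F}, $c/2-F(r)\ge C^{-1}\min(r,1)^m$ for $r\ge0$. Proposition \ref{P:expansion}(i) then gives
\[
b\inner{H_sf}{f}\ge C^{-1}\inner{L_s^mf}{f}-s^{1-m}\|R_sf\|\,\|f\|.
\]
If $c\ge3$, the bound $\|R_s\|\le C$ finishes the proof. If $c=2$, then $\varrho(\cdot,0)=0$. Write $f=f_1+f_2$ with $f_1=\one_{L\le1/s}f$. Apply Lemma \ref{L:gauss}(iii) to $f_1$, and note that $\|R_sf_2\|\le C\|f_2\|=Cs\|L_sf_2\|$. We obtain $s^{-1}\|R_sf\|\le C(\|f\|+\|L_sf\|)$, and the claim follows from Young's inequality.
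\end{proof}

The elliptic operator $P$ is bounded below, and its compression $\Pi P\Pi$ to $L^2_0$ has compact resolvent. Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of this compression.

\begin{theorem}\label{T:high}
Let $c\ge2$, with $m$, $b$ and $P$ as in \eqref{E:cases}. For each $j\ge1$, as $s=2t\to0$,
\[
\sigma_j^2=\frac{1}{V_N\,s(4\pi s)^{c/2}}\Big(\frac c2-b\,\theta_js^m+O(s^{m+1})\Big).
\]
Moreover, $u_j$ lies within $L^2$-distance $O(s)$ of the $\theta_j$-eigenspace of $\Pi P\Pi$ in $L_0^2$.
\end{theorem}

\begin{proof}
The eigenvalues of $\Pi H_s\Pi$ on $L_0^2$ are $\varepsilon_j=(c/2-\alpha_j)/(bs^m)$. Testing on the first $j$ eigenfunctions of $\Pi P\Pi$, we get $\limsup\varepsilon_j\le\theta_j$ from \eqref{E:consistent} and the min-max principle.

By Lemma \ref{L:coercive}, the numbers $\varepsilon_1,\dots,\varepsilon_j$ are then bounded, and $\|\one_{L>r}u_i\|^2\le Cr^{-m}$ for $i\le j$ and $r\le1/s$. Hence every sequence $s\to0$ has a subsequence along which $\varepsilon_i\to\varepsilon_i^0$ and $u_i\to u_i^0$ in $L^2$, for all $i\le j$. For smooth $f\in L_0^2$, passing to the limit in $\inner{u_i}{H_sf}=\varepsilon_i\inner{u_i}{f}$ shows that $Pu_i^0-\varepsilon_i^0u_i^0$ is constant. By elliptic regularity, the $u_i^0$ are orthonormal eigenfunctions of $\Pi P\Pi$. Thus $\varepsilon_j^0\ge\theta_j$, and so $\varepsilon_j\to\theta_j$ for every $j$.

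Let $\mathcal V$ be the $\theta_j$-eigenspace and $\mathcal V_s=\operatorname{span}\{u_i\colon\theta_i=\theta_j\}$. The remaining eigenvalues of $\Pi H_s\Pi$ stay at a positive distance from $\theta_j$. For unit $\psi\in\mathcal V$ we have $\|(\Pi H_s-\theta_j)\psi\|=O(s)$, so $\dist(\psi,\mathcal V_s)=O(s)$. As the two spaces have the same dimension, $\dist(u_j,\mathcal V)=O(s)$. Finally, if $\psi$ is the projection of $u_j$ to $\mathcal V$, then
\[
(\varepsilon_j-\theta_j)\inner{u_j}{\psi}=\inner{u_j}{(\Pi H_s-\theta_j)\psi}=O(s),
\]
and $\inner{u_j}{\psi}\to1$.
\end{proof}

For $M=\real^d$ and $n\ge2$, the Gauss equation gives
\[
-P_1=-\Delta_N+\frac{n-2}{4(n-1)}\Scal_N-\frac{n}{4(n-1)}|\II^\circ|^2,
\]
where $\II^\circ$ is the trace-free part of $\II$. This is the Yamabe operator with a conformally covariant correction. The case $j=2$ of the next proposition is the transformation law of the Paneitz operator.

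\begin{proposition}\label{P:mobius}
Let $M=\real^d$ and let $\phi$ be a M\"obius transformation that is finite on $N$, with conformal factor $\Omega$. For $f\in C^\infty(\phi N)$,
\[
(P_j^{\phi N}f)\circ\phi=\Omega^{-n/2-j}\,P_j^N\big(\Omega^{n/2-j}\,f\circ\phi\big).
\]
\end{proposition}

\begin{proof}
For $0<\operatorname{Re}\zeta<n/2$ and $h\in C^\infty(N)$, set
\[
I^N_\zeta h(x)\coloneqq\int_0^\infty s^{\zeta-1}T_sh(x)\,ds=\frac{\Gamma(n/2-\zeta)}{4^\zeta\pi^{n/2}}\int_N|x-y|^{2\zeta-n}h(y)\,dvol_N(y).
\]
By \eqref{E:series}, $I^N_\zeta\colon C^\infty(N)\to C(N)$ extends meromorphically to $\operatorname{Re}\zeta<n/2$, with a simple pole of residue $P^N_j$ at $\zeta=-j$. The identity $|\phi x-\phi y|^2=\Omega(x)\Omega(y)|x-y|^2$ gives
$(I_\zeta^{\phi N}f)\circ\phi=\Omega^{\zeta-n/2}I_\zeta^N(\Omega^{\zeta+n/2}f\circ\phi)$. Now take residues at $\zeta=-j$.
\end{proof}

\begin{example}
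Let $x(\ell)$ be a unit-speed knot in $\real^3$ with curvature $\kappa>0$ and torsion $\tau$. Then $q=\kappa^2/4$, $\Theta=\kappa^2$ and
\[
|x(\ell+v)-x(\ell)|^2=v^2-\frac{\kappa^2}{12}v^4-\frac{(\kappa^2)'}{24}v^5+\Big(\frac{\kappa^4+\kappa'^2+\kappa^2\tau^2}{360}-\frac{(\kappa^2)''}{80}\Big)v^6+O(v^7).
\]
The moments $\mathbb EZ^6=120$ and $\mathbb EZ^8=1680$ give $q_2$. The operator that governs PCA of the knot is
\[
\mathcal Pf=f''''+\tfrac52(\kappa^2f')'+\Big(\tfrac9{16}\kappa^4+\tfrac34(\kappa^2)''-\tfrac16(\kappa'^2+\kappa^2\tau^2)\Big)f .
\]
\end{example}

\section{Schr\"odinger Operators Along Geodesics}\label{S:geod}

From now on, $c=1$. For $z=(x,\omega)\in SN$, let $\kappa^2=|\II(\omega,\omega)|^2$ and $\tau^2=|\II(\omega,\cdot)|^2-\kappa^2$. The relevant potential is the symbol \eqref{E:rho} on the set $|\xi|^2=1/2$, where $F(|\xi|^2)$ is largest:
\begin{equation}\label{E:W}
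W(z)\coloneqq\sqrt e\,\varrho(x,\omega/\sqrt2)=\tfrac13\kappa^2+\tfrac12\tau^2+\tfrac16\sec_M(\omega,\mathbf n).
\end{equation}

\begin{definition}\label{D:geod}
Let $D=-i\,d/d\ell$ on $L^2(\real)$. For real $V\in C^\infty(SN)$ and $z\in SN$, write $V_z(\ell)=V(G_\ell z)$, and let $E_V(z)$ be the bottom of the spectrum of $D^2-V_z$. Set
\[
\mathcal H_z\coloneqq D^2-W_z,\qquad E_*\coloneqq\inf_{z\in SN}E_W(z).
\]
The geodesic through $z$ is {\em optimal} if $E_W(z)=E_*$. The {\em density of states} is the measure $\mathfrak m$ on $\real$ given by
\[
\mathfrak m(f)\coloneqq\int_{SN}\Tr\big(\one_{[0,1]}f(\mathcal H_z)\one_{[0,1]}\big)\,dz,\qquad f\in C_c(\real),
\]
where $\one_{[0,1]}$ acts by multiplication in the variable $\ell$.
\end{definition}

The function $E_V$ is bounded and invariant under the flow. It is an infimum of Rayleigh quotients of compactly supported functions, so it is upper semicontinuous. For $0\le f\in C_c(\real)$, the operators $f(\mathcal H_z)^{1/2}(1+D^2)$ are bounded uniformly in $z$. Hence, for bounded $\varphi$, the Hilbert--Schmidt norm satisfies
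\begin{equation}\label{E:HS}
\|f(\mathcal H_z)^{1/2}\varphi(D)\one_{[0,1]}\|_{HS}\le C_f\,\|(1+x^2)^{-1}\varphi(x)\|_{L^2(\real)}.
\end{equation}
Taking $\varphi=1$ shows that $\mathfrak m$ is locally finite.

\begin{lemma}\label{L:support}
The minimum of the support of $\mathfrak m$ is $E_*$.
\end{lemma}

\begin{proof}
Clearly $\mathfrak m$ vanishes on $(-\infty,E_*)$. Suppose that it vanishes on $(-\infty,E)$. Then $\one_{(-\infty,E)}(\mathcal H_z)\one_{[0,1]}=0$ for almost every $z$. Since $dz$ is flow invariant, the same holds with $[k,k+1]$ in place of $[0,1]$, for all $k\in\mathbb Z$. Thus $E_W\ge E$ almost everywhere. The set $\{E_W<E\}$ is open, so it is empty, and $E\le E_*$.
\end{proof}

The next lemma produces a single smooth function on $SN$ that certifies the bottom of the spectrum on all geodesics at once. It requires no assumption on the dynamics.

\begin{lemma}\label{L:riccati}
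For every real $V\in C^\infty(SN)$ and $\delta>0$, there is a real $a\in C^\infty(SN)$ such that
\[
Xa-a^2-V\ge E_V-\delta\qquad\text{everywhere on } SN.
\]
\end{lemma}

\begin{proof}
Choose $T>0$ and a real $\chi\in C_c^\infty(-T,T)$ with $\int\chi^2=1$ and $\int\chi'^2\le\delta$. Let $\psi_z$ be the positive normalized Dirichlet ground state of $D^2-V_z$ on $(-T,T)$, with eigenvalue $E^T(z)\ge E_V(z)$. This eigenvalue is simple, so $\psi_z(\ell)$ is smooth in $(z,\ell)$. Define a smooth function $h$ on $SN\times(-T,T)$ by
\[
h(G_\ell z,\ell)=-\psi_z'(\ell)/\psi_z(\ell).
\]
Differentiating in $\ell$ and using the eigenvalue equation, we obtain
\begin{equation}\label{E:ric}
(Xh+\partial_\ell h-h^2)(z,\ell)-V(z)=E^T(G_{-\ell}z)\ge E_V(z).
\end{equation}
Let $a(z)=\int\chi(\ell)^2h(z,\ell)\,d\ell$. Multiplying \eqref{E:ric} by $\chi^2$ and integrating by parts in $\ell$ gives
\[
Xa-\int(\chi h+\chi')^2\,d\ell+\int\chi'^2\,d\ell-V\ge E_V .
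\]
Since $\int\chi\chi'=0$, we have $a=\int\chi\,(\chi h+\chi')\,d\ell$. By the Cauchy--Schwarz inequality, $a^2\le\int(\chi h+\chi')^2\,d\ell$, and the lemma follows.
\end{proof}

\section{PCA on Hypersurfaces}\label{S:hyper}

For $c=1$, the maximum of $F$ is $F(1/2)=e^{-1/2}$. We therefore define the {\em variance deficits} $\varepsilon_1\le\varepsilon_2\le\cdots$ by
\begin{equation}\label{E:deficit}
\sigma_j^2=\frac{1-s\,\varepsilon_j}{V_N\sqrt{4\pi e}\;s^{3/2}}.
\end{equation}
By \eqref{E:alpha}, they are the eigenvalues of $\Pi H_s\Pi$ on $L_0^2$, where now $H_s\coloneqq(1-\sqrt e\,A_s)/s$. Put
\[
\lambda\coloneqq\frac1{\sqrt{2s}}=\frac1{2\sqrt t},\qquad Q\coloneqq\sqrt L-\lambda,\qquad \mathcal W_s\coloneqq\sqrt e\,R_s .
\]
Proposition \ref{P:expansion}(i) gives
\begin{equation}\label{E:H}
H_s=\Gamma_s(Q)-\mathcal W_s,\qquad \Gamma_s(x)\coloneqq2\lambda^2\Big(1-\sqrt e\,F\big(\tfrac12(1+x/\lambda)^2\big)\Big).
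\end{equation}
The function $1-\sqrt e\,F((1+y)^2/2)$ equals $y^2/2+O(y^3)$ near $0$. It is positive elsewhere on $[-1,\infty)$ and tends to $1$ at infinity. Hence
\begin{equation}\label{E:Gamma}
\Gamma_s(x)\to x^2\ \text{ locally uniformly},\qquad \Gamma_s(x)\ge C^{-1}\min(x^2,\lambda^2)\ \text{ for } x\ge-\lambda.
\end{equation}
Fix $C_0>0$ that bounds $\|\mathcal W_s\|$, $\|\Op(W)\|$ and $\max|W|$. Then $\varepsilon_1\ge-C_0$.

\begin{lemma}\label{L:local}
The following hold as $s\to0$.
\begin{enumerate}
\item If $\|u\|=1$ and $\inner{H_su}{u}\le E$, then $\|\one_{|Q|>k}u\|\le C_E/k$ for $0<k\le\lambda$.
\item If $f\in C_0(\real)$ and $\mathcal K$ is a fixed compact operator, then $\|\mathcal Kf(Q)\|\to0$.
\item If $f\in C_0(\real)$, then $\|(\mathcal W_s-\Op(W))f(Q)\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{E:Gamma} and $\inner{\Gamma_s(Q)u}{u}\le E+C_0$. Part (ii) holds because $f(Q)^*\to0$ strongly. For (iii), we may assume that $f$ has compact support. Let $\chi\in C_c^\infty(0,\infty)$ take values in $[0,1]$ and equal $1$ near $1/2$. Then $f(Q)=\chi(sL)f(Q)$ for small $s$. By Lemma \ref{L:gauss}(i) and (F2),
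\[
\limsup_{s\to0}\|(\mathcal W_s-\Op(W))\chi(sL)\|\le\sup_{|\xi|^2\in\operatorname{supp}\chi}\big|\sqrt e\,\varrho(x,\xi)-W(x,\xi/|\xi|)\big|.
\]
By \eqref{E:W}, the right side tends to zero as the support of $\chi$ shrinks to $\{1/2\}$.
\end{proof}

We first bound the energy of a sequence from below in terms of the geodesics that carry it.

\begin{proposition}\label{P:lower}
Let $s\to0$ along a sequence, and let $u=u^{(s)}$ be unit vectors with $\inner{H_su}{u}$ bounded. Then $u\to0$ weakly. If the sequence has defect measure $\nu$, then $\inner{\mathcal W_su}{u}\to\int W\,d\nu$ and, for every real $V\in C^\infty(SN)$,
\begin{equation}\label{E:lower}
\liminf\,\inner{\Gamma_s(Q)u}{u}\ge\int_{SN}(V+E_V)\,d\nu .
\end{equation}
\end{proposition}

\begin{proof}
The first two assertions follow from Lemma \ref{L:local}. Let $a$ be given by Lemma \ref{L:riccati} and put $Y=\Op(a)$. The operator $S=i[Q,Y]-Y^2$ does not depend on $s$. By (F1), it is bounded and differs from $\Op(Xa-a^2)$ by a compact operator. Fix $k$ and let $u'=\one_{|Q|\le k}u$, so that $\|u-u'\|\le C/k$ for small $s$. We have
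\[
0\le\|(Q-iY)u'\|^2=\|Qu'\|^2-\inner{Su'}{u'}.
\]
Since $\Gamma_s\ge0$ and $\Gamma_s\to x^2$ uniformly on $[-k,k]$, it follows that
\[
\inner{\Gamma_s(Q)u}{u}\ge\|Qu'\|^2-o(1)\ge\inner{Su}{u}-2C\|S\|/k-o(1).
\]
Moreover, $\inner{Su}{u}\to\int(Xa-a^2)\,d\nu\ge\int(V+E_V)\,d\nu-\delta$. Let $s\to0$, then $k\to\infty$, and finally $\delta\to0$.
\end{proof}

The matching upper bound comes from counting the deficits.

\begin{proposition}\label{P:dos}
For $f\in C_c(\real)$, let $\mathfrak m_s(f)=(2\pi/\lambda)^{n-1}\sum_jf(\varepsilon_j)$. Then $\mathfrak m_s(f)\to\mathfrak m(f)$ in the mean as $\lambda\to\infty$. If $N$ is aperiodic, the convergence holds in the ordinary sense.
\end{proposition}

\begin{proof}
All limits in $\lambda$ are taken in the sense in which \eqref{E:weyl} holds. Fix $\chi\in C_c^\infty(\real)$ with $0\le\chi\le1$ and $\chi=1$ on $[-k,k]$. For a bounded operator $Y$ on $L^2(N)$ and a bounded family $Y_z$ on $L^2(\real)$, put
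\begin{align*}
\mathcal T_s(Y)&=(2\pi/\lambda)^{n-1}\Tr\big(\chi(Q)Y\chi(Q)\big),\\
\mathcal T(Y_z)&=\int_{SN}\Tr\big(\one_{[0,1]}\chi(D)Y_z\chi(D)\one_{[0,1]}\big)\,dz .
\end{align*}
By (F4), $|\mathcal T_s(Y)|\le C\|Y\|$. Since $\chi(D)\one_{[0,1]}$ is Hilbert--Schmidt, $|\mathcal T(Y_z)|\le C\sup_z\|Y_z\|$. For $a\in C^\infty(SN)$ and $\ell\in\real$, \eqref{E:weyl} gives
\begin{equation}\label{E:basic}
\mathcal T_s\big(\Op(a)e^{i\ell Q}\big)\longrightarrow\frac1{2\pi}\int_\real\chi(x)^2e^{i\ell x}\,dx\int_{SN}a\,dz=\mathcal T\big(a_ze^{i\ell D}\big).
\end{equation}
The last equality holds because integration in $z$ replaces the function $a_z$ by the constant $\int a\,dz$.

We use \eqref{E:basic} to compare resolvents. Fix $\zeta>2C_0$, and let $\rho(x)=(x^2+\zeta)^{-1}$ and $\rho_s=\Pi(\Gamma_s(Q)+\zeta)^{-1}$. Since $\Pi$ commutes with $Q$,
\begin{equation}\label{E:neumann}
(\Pi H_s\Pi+\zeta)^{-1}\Pi=\sum_{p\ge0}\rho_s(\mathcal W_s\rho_s)^p,\qquad
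(\mathcal H_z+\zeta)^{-1}=\sum_{p\ge0}\rho(D)\big(W_z\rho(D)\big)^p .
\end{equation}
The $p$th terms have norm at most $2^{-p}/\zeta$. By \eqref{E:Gamma}, and because $Q=-\lambda$ on constants, $\|\rho_s-\rho(Q)\|\to0$. By Lemma \ref{L:local}(iii), the $p$th term of the first series therefore differs from $\rho(Q)(\Op(W)\rho(Q))^p$ by $o(1)$ in norm.

In each factor $\rho(Q)$ or $\rho(D)$, substitute
\[
\rho(x)=\frac1{2\sqrt\zeta}\int_\real e^{-\sqrt\zeta|\ell|}e^{i\ell x}\,d\ell .
\]
Given $\ell_0,\dots,\ell_p$, let $\ell$ be their sum and $a=\prod_{i=0}^{p-1}W\circ G_{\ell_0+\dots+\ell_i}$. By (F1),
\begin{align*}
e^{i\ell_0Q}\Op(W)e^{i\ell_1Q}\cdots\Op(W)e^{i\ell_pQ}&=(\Op(a)+\mathcal K)e^{i\ell Q},\\
e^{i\ell_0D}\,W_z\,e^{i\ell_1D}\cdots W_z\,e^{i\ell_pD}&=a_ze^{i\ell D},
\end{align*}
where $\mathcal K$ is compact and independent of $\lambda$. By Lemma \ref{L:local}(ii), $\mathcal K$ contributes $o(1)$ to $\mathcal T_s$. Both products have norm at most $C_0^p$. Thus \eqref{E:basic} and dominated convergence, in $(\ell_0,\dots,\ell_p)$ and in $p$, show that
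\begin{equation}\label{E:cut}
\mathcal T_s\big(f(\Pi H_s\Pi)\Pi\big)\longrightarrow\mathcal T\big(f(\mathcal H_z)\big)
\end{equation}
for $f(E)=(E+\zeta)^{-1}$. As $\zeta$ ranges over $(2C_0,\infty)$, these functions span a dense subspace of $C_0[-C_0,\infty)$. Hence \eqref{E:cut} holds for all $f\in C_c(\real)$.

It remains to remove $\chi$. We may assume that $f\ge0$. The left side of \eqref{E:cut} equals
\[
(2\pi/\lambda)^{n-1}\sum_jf(\varepsilon_j)\|\chi(Q)u_j\|^2 .
\]
By Lemma \ref{L:local}(i), for $\lambda\ge k$ this lies between $(1-C_f/k^2)\,\mathfrak m_s(f)$ and $\mathfrak m_s(f)$. By \eqref{E:HS} with $\varphi=1-\chi$, the right side of \eqref{E:cut} tends to $\mathfrak m(f)$ as $k\to\infty$. This completes the proof.
\end{proof}

\begin{theorem}\label{T:hyper}
Let $N$ be a closed, connected hypersurface of $M$, with variance deficits $\varepsilon_j$ as in \eqref{E:deficit}. The following hold as $t\to0$.
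\begin{enumerate}
\item For fixed $j$, $\varepsilon_j=O(1)$ and $u_j\to0$ weakly. The part of $u_j$ with frequencies farther than $k$ from $\lambda=1/(2\sqrt t)$ has norm at most $C_j/k$, for $0<k\le\lambda$.
\item $\liminf\varepsilon_1=E_*$, and for each $f\in C_c(\real)$,
\begin{equation}\label{E:edge}
(4\pi\sqrt t)^{n-1}\sum_jf(\varepsilon_j)\longrightarrow\mathfrak m(f)
\end{equation}
in the mean with respect to $\lambda$.
\item If $N$ is aperiodic, then \eqref{E:edge} holds in the ordinary sense, and $\varepsilon_j\to E_*$ whenever $j=j(t)=o(t^{-(n-1)/2})$. In particular, this holds for each fixed $j$.
\item Let $\nu$ be a defect measure of normalized scores $u_j$, along a sequence of scales and indices for which $\varepsilon_j\to E_*$. Then $\nu$-almost every geodesic is optimal, and $\int W\,d\nu\ge-E_*$.
\item In the situation of \textup{(iv)}, suppose that $\nu$-almost every $z$ is periodic, with least period $T(z)$. Let $\psi_z$ be the positive normalized ground state of $D^2-W_z$ on $\real/T(z)\mathbb Z$. Then, for all $a\in C^\infty(SN)$,
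\[
\int_{SN}a\,d\nu=\int_{SN}\int_0^{T(z)}a(G_\ell z)\,\psi_z(\ell)^2\,d\ell\,d\nu(z).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By the Weyl law in (F4), there is $k_j$ such that $Q$ has at least $j$ eigenvalues in $[0,k_j]$ for all large $\lambda$. Their eigenfunctions lie in $L_0^2$, so the min-max principle gives $\varepsilon_j\le k_j^2+C_0+o(1)$. The rest is Lemma \ref{L:local}(i) and Proposition \ref{P:lower}.

(ii) and (iii) The statements about \eqref{E:edge} are Proposition \ref{P:dos}. Consider any sequence along which $\varepsilon_j$ has a finite limit $\varepsilon$ and $u_j$ has a defect measure $\nu$. By \eqref{E:H} and Proposition \ref{P:lower},
\begin{equation}\label{E:key}
\varepsilon+\int W\,d\nu=\lim\,\inner{\Gamma_s(Q)u_j}{u_j}\ge\int(V+E_V)\,d\nu
\end{equation}
for all real $V\in C^\infty(SN)$. The choice $V=W$ gives $\varepsilon\ge\int E_W\,d\nu\ge E_*$. By (i) and (F3), this proves that $\liminf\varepsilon_1\ge E_*$.

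Conversely, let $E>E_*$. By Lemma \ref{L:support}, there is $f\in C_c(-\infty,E)$ with $0\le f\le1$ and $\mathfrak m(f)>0$. Convergence in the mean forces $\varepsilon_1<E$ at arbitrarily small scales. In the aperiodic case, at least $\frac12\mathfrak m(f)(4\pi\sqrt t)^{1-n}$ deficits are smaller than $E$ at every small scale. This proves both parts.

(iv) Here $\varepsilon=E_*$, so $\int E_W\,d\nu\le E_*$. Thus $E_W=E_*$ holds $\nu$-almost everywhere. The second assertion is \eqref{E:key} with $V=0$.

(v) Take $a$ real and $V=W+\delta a$ in \eqref{E:key}. By (iv),
\[
\delta\int a\,d\nu+\int(E_{W+\delta a}-E_W)\,d\nu\le0\qquad\text{for all }\delta\in\real.
\]
For periodic $z$, the number $E_{W+\delta a}(z)$ is the lowest periodic eigenvalue, which is simple \cite[\S XIII.16]{RS}. Its derivative at $\delta=0$ is $-\int_0^{T(z)}a_z\psi_z^2\,d\ell$, and its difference quotients are bounded by $\max|a|$. Dividing by $\delta$ and letting $\delta\to0$ from both sides gives the formula.
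\end{proof}

Parts (ii) and (iv) show in particular that every closed hypersurface has an optimal geodesic.

\section{Spheres and Tori}\label{S:examples}

\begin{example}
The hypothesis in Theorem \ref{T:hyper}(iii) cannot be dropped. For the unit sphere $S^n\subset\real^{n+1}$, we have $W\equiv1/3$ and $E_*=-1/3$. By Proposition \ref{P:lower}, $\inner{\mathcal W_su}{u}\to1/3$ for unit vectors of bounded energy. The eigenvalues of $\sqrt L$ are $k+(n-1)/2+o(1)$, $k\in\mathbb N$, so \eqref{E:H} gives
\[
\varepsilon_1=-\frac13+\dist\Big(\frac1{2\sqrt t},\ \frac{n-1}2+\mathbb Z\Big)^2+o(1).
\]
The first deficit oscillates between $-1/3$ and $-1/12$ as $t\to0$.
\end{example}

Now let $N_R\subset\real^3$ be the torus of revolution with minor radius $1$ and major radius $R>1$. The distance to the axis is $R+\cos\varphi$, where $\varphi$ is the meridional angle. We call a geodesic {\em helical} if its Clairaut constant $I$ satisfies $0<|I|<R-1$. Such a geodesic winds monotonically around both the tube and the axis.

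\begin{proposition}\label{P:torus}
Fix $j$, and let $\nu$ be any defect measure of the scores $u_j$ of $N_R$ as $t\to0$.
\begin{enumerate}
\item If $R\ge4$, then $\varepsilon_j\to-1/3$ and $\nu$ is carried by the meridians.
\item If $2\le R\le13/5$, then $\lim\varepsilon_j<-1/3$ and $\nu$ is carried by helical geodesics.
\item If $1<R\le4/3$, then $\varepsilon_j\to-1/(3(R-1)^2)$, and $u_j^2\,vol_N$ converges weakly to normalized arc length on the inner equator.
\end{enumerate}
\end{proposition}

\begin{proof}
The advance in longitude over one period of $\varphi$ is an analytic function of $|I|$ on $(0,R-1)$ and on $(R-1,R+1)$. It is unbounded as $|I|\to R-1$ from either side, so it is a rational multiple of $\pi$ for only countably many $I$. Thus $N_R$ is aperiodic, and Theorem \ref{T:hyper}(iii) and (iv) apply.

Put $y=R/(R+\cos\varphi)$, so that $0<y\le y_0\coloneqq R/(R-1)$. The principal curvatures are $1$ along meridians and $1-y$ along parallels. Let $p$ be the squared sine of the angle between a direction and the meridian. Clairaut's relation is $p=I^2y^2/R^2$, and \eqref{E:W} becomes
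\begin{equation}\label{E:torus}
W=\tfrac12\big(1-p+p(1-y)^2\big)-\tfrac16(1-py)^2=\frac13-\frac{py}6\,(4-3y+py).
\end{equation}
If $W$ equals its maximum along an entire geodesic, then $E_*=-\max W$. In that case, Theorem \ref{T:hyper}(iv) shows that $\nu$ is supported where $W$ is maximal.

(i) Here $y\le4/3$. Hence $W\le1/3$, with equality exactly when $p=0$.

(iii) Here $y_0\ge4$. At $y=y_0$ we have $\partial_pW=y_0(3y_0-4-2py_0)/6>0$ for $p<1$, and the value at $p=1$ is $(y_0-1)^2/3>1/3$. For fixed $p$, the right side of \eqref{E:torus} is convex in $y$ and equals $1/3$ at $y=0$. The maximum of $W$ is therefore $1/(3(R-1)^2)$, attained exactly at the unit tangents of the inner equator. The periodic ground state on this geodesic is constant, so Theorem \ref{T:hyper}(v) identifies the projection of $\nu$ to $N_R$.

(ii) If $|I|\ge R-1$, then $p\ge y^2/4$ because $R\ge2$. It follows that
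\[
4-3y+py\ge\tfrac14(y-2)^2(y+4)\ge0 .
\]
Thus $W\le1/3$, and hence $E_W\ge-1/3$, on every geodesic that is not helical. For small $I\ne0$, the function $W_z$ is periodic, and $-E_W(z)$ is at least its mean. Since $d\ell=|d\varphi|/\sqrt{1-p}$, this mean is
\[
\frac13-\frac{I^2}{12\pi R^2}\int_0^{2\pi}(4y^3-3y^4)\,d\varphi+O(I^4)
=\frac13-\frac{I^2R\,(2R^4-13R^2-4)}{12\,(R^2-1)^{7/2}}+O(I^4).
\]
The integral is evaluated by differentiating $\int_0^{2\pi}(R+\cos\varphi)^{-1}d\varphi=2\pi(R^2-1)^{-1/2}$ in $R$. As $2R^4-13R^2-4<0$ on $[2,13/5]$, we obtain $E_*<-1/3$. Every optimal geodesic is therefore helical.
\end{proof}

The torus used in \cite[\S 7]{HLM} has aspect ratio $5/2$ and falls in the helical range. The experiment there uses finitely many anchors, a different sampling measure and a large scale, so the proposition is not a description of that experiment.

\section{Summary and Discussion}\label{S:summary}

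We have identified the small-scale limit of manifold PCA for the uniform distribution on a closed submanifold of any positive codimension. The operator $c/2-s\partial_s$, which arises from representing points by gradient fields, accounts for all three regimes. In codimension at least three, it leaves the usual second-order limit in place. In codimension two, it removes that term and exposes an operator of order four. In codimension one, it moves the leading variance to a nonzero frequency, and the limit is described by Schr\"odinger operators along geodesics. In particular, manifold PCA changes qualitatively when data of low codimension are padded with zero coordinates, an operation that affects neither Euclidean PCA nor the normalized scores of Gaussian kernel PCA.

Our results concern the population covariance of the uniform measure. We have not treated non-uniform densities, noise or finite samples. For hypersurfaces, we have not determined how a defect measure divides its mass among several optimal geodesics, and we give no rate of convergence in Theorem \ref{T:hyper}(iii). It would also be interesting to know whether the optimal geodesics of a generic hypersurface include a closed one.

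\appendix
\section{Appendix}

\subsection{Estimates for Gaussian Families}

\begin{proof}[Proof of Lemma \ref{L:gauss}]
Write $Y_s^\flat(x,w)$ for the left side of the expansion in Definition \ref{D:gauss}. Up to an operator whose kernel is $O(s^\infty)$,
\begin{equation}\label{E:flat}
Y_sf(x)=(4\pi)^{-n/2}\int_{\sqrt s|w|<r_0}Y_s^\flat(x,w)\,f(\exp_x\sqrt s\,w)\,dw .
\end{equation}

(i) For every $k$, we have $|Y_s(x,y)|\le C_ks^{-n/2}(1+d_N(x,y)/\sqrt s)^{-k}$. Schur's test gives $\|Y_s\|\le C$. In a coordinate chart, $\exp_x^{-1}y=y-x+O(|y-x|^2)$, and the volume densities at $x$ and $y$ differ by $O(|y-x|)$. Also, $\beta(x,\cdot)$ is the Fourier transform of the even function $(4\pi)^{-n/2}e^{-|w|^2/4}p_0(x,w)$. The kernels of $Y_s$ and $\Op_s(\beta)$ therefore differ by at most $C_k\sqrt s\,s^{-n/2}(1+d_N(x,y)/\sqrt s)^{-k}$, and Schur's test applies again.

(ii) Insert into \eqref{E:flat} the expansion of $Y_s^\flat$ and the Taylor expansion of $f\circ\exp_x$. In each resulting term, the integral may be extended to $T_xN$ at the cost of $O(s^\infty)$. The term that pairs $p_i$ with the Taylor term of degree $k$ has order $s^{(i+k)/2}$, and it vanishes by parity if $i+k$ is odd. Thus only integer powers $s^j$ occur, and the coefficient of $s^j$ involves at most $2j$ derivatives of $f$. Each remainder is controlled by finitely many derivatives of $f$. The coefficient for $j=0$ is $f(x)\,\mathbb Ep_0(x,Z)=\beta(x,0)f(x)$. The second-order part for $j=1$ is $\frac12\mathbb E[p_0(x,Z)\nabla^2f(Z,Z)]$. Its symbol $-\frac12\mathbb E[p_0(x,Z)\inner{\xi}{Z}^2]$ is the quadratic Taylor term of $\beta$.

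(iii) For smooth $f$, Taylor's formula along a geodesic gives
\[
\big|f(\exp_x\sqrt s\,w)-f(x)-\sqrt s\,df_x(w)\big|\le s|w|^2\int_0^1|\nabla^2f|(\exp_x\theta\sqrt s\,w)\,d\theta .
\]
Since $\beta(x,0)=0$ and $p_1$ is odd, $\int Y_s^\flat\,dw=O(s)$. Since $p_0$ is even, $\sqrt s\int Y_s^\flat\,w\,dw=O(s)$. The first two Taylor terms thus contribute at most $Cs(\|f\|+\|\nabla f\|)$ to $\|Y_sf\|$. By the Cauchy--Schwarz inequality, the squared norm of the contribution of the remainder is at most
\[
Cs^2\int_0^1\int_N\int_{T_xN}(1+|w|)^{-n-1}\,|\nabla^2f|^2(\exp_x\theta\sqrt s\,w)\,dw\,dvol_N(x)\,d\theta .
\]
The geodesic flow on $TN$ preserves both $|w|$ and the measure $dw\,dvol_N$, so this expression equals $C's^2\|\nabla^2f\|^2$. The elliptic estimate $\|f\|_{H^2}\le C(\|f\|+\|Lf\|)$ completes the proof.
\end{proof}

\end{document}
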